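# Worst-case Accuracy Limits of Kinematically Consistent Attitude Estimators using Multi-rate Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the worst-case accuracy of deterministic estimators whose attitude estimate is the integral of their angular velocity estimate. This class contains the multi-rate estimator of Bhatt, Sukumar and Sanyal. The gyro error is at most $\delta$, and vector measurements give the attitude to within $\epsilon$ every $T$ seconds. We assume $\epsilon,\delta T\le 1/2$ rad and no bound on angular acceleration. We find the exact angular velocity error needed to reach the least attitude error, $\epsilon+\delta T$. We show that the threshold for keeping the attitude error bounded away from a half turn is $\delta(2+\epsilon^2/8)$, up to higher-order terms. A globally convergent pursuit estimator matches both limits. Between them, for moderate errors, it is optimal within a factor of four in a measure of excess attitude error. Time-invariant estimators that are differentiable at zero error obey a stricter, sharp trade-off to first order in the noise, and can be worse by an arbitrarily large factor.

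## I. Introduction

Attitude estimators for spacecraft and aerial vehicles combine a fast gyro with slower measurements of known inertial directions. Many geometric estimators return both an attitude and an angular velocity, and obtain the first by integrating the second. We call them *kinematically consistent*. Their attitude estimates have no jumps, which is useful in feedback. However, every attitude correction also perturbs the angular velocity estimate. This work asks how small the two errors can be at the same time.

Attitude determination from vector measurements goes back to Wahba [2]. Continuous-time geometric filters appear in [3], [4], and a predictor for sampled vectors appears in [5]. Bhatt, Sukumar and Sanyal [1] give a consistent discrete-time estimator for multi-rate sensors, with a variational version in [6]. They assume only that the noise is bounded, and observe in simulation that both errors settle in a neighborhood of zero whose size depends on the gains. Hybrid observers for intermittent measurements are given in [7], [8], and the attitude estimate in [8] is continuous. Ellipsoidal error bounds are propagated in [9]. For scalar signals, a slew-limited filter can make an optimal estimate Lipschitz at no cost in worst-case accuracy [10].

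The closest lower bounds come from pursuit games in Euclidean space. Rote [11] showed that a target observed with bounded error can escape arbitrarily far from an equally fast pursuer. Klein and Suri [12] treat continuous observation with error proportional to distance. They find the necessary speed advantage up to a constant factor when the error is at most half the distance. We borrow two ideas from this literature: moving straight toward the observed position, and hiding the target on one of two mirror-image paths.

To our knowledge, the joint limit on attitude and angular velocity errors has not been determined. It involves absolute errors, unequal speeds, sampled observations and a curved space. Let $A$ and $B$ be ultimate worst-case bounds on the two errors of a deterministic consistent estimator. For $0<\epsilon,\delta T\le1/2$ and unrestricted angular acceleration, we prove the following.

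1. The least possible $A$ is $\epsilon+\delta T$. It is attainable exactly when
$$B\ge\delta+\frac2T\arccos\frac{\cos((\epsilon+\delta T)/2)}{\cos(\epsilon/2)}.$$
2. Any bound $A<\pi$ forces $B>2\delta$, more than twice the error of the raw gyro. The infimum of such $B$ is $\delta[2+\epsilon^2/8+O(\epsilon^2(\epsilon+\delta T)^2)]$. The second term comes from the curvature of $SO(3)$.
3. An explicit estimator is optimal within a factor of four in the spherical analogue of $\sqrt{(A-\delta T)^2-\epsilon^2}$, whenever that quantity is at most $\pi/8$. The factor is three in the small-noise limit.
4. Every time-invariant estimator that is differentiable at zero error satisfies $(A-\epsilon-\delta T/2)(B-2\delta)\ge\epsilon\delta$ to first order in the noise, and the constant is sharp. This covers the estimator of [1] for all fixed gains and weights.

Section II states the model and reduces it to a pursuit problem. Section III presents the estimator and the lower bounds. Section IV evaluates them for the sensors of [1], and Section V concludes.

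## II. Attitude estimation from measurements with bounded noise

### A. Measurement model and error bounds

Let $d(R_1,R_2)\in[0,\pi]$ be the principal angle of $R_1R_2^T$. The attitude $R$, angular velocity $\Omega$ and gyro signal $\Omega^m$ satisfy
$$\dot R=R\Omega^\times,\qquad |\Omega^m(t)-\Omega(t)|\le\delta. \tag{1}$$
Here $\Omega$ and $\Omega^m$ are piecewise continuous and right-continuous. For a gyro sampled with period $h$, the signal $\Omega^m$ is piecewise constant and $\delta$ includes the hold error.

Let $E$ be the rank-three matrix of known inertial directions. Their body-frame measurements $U_k^m$ arrive at $t_k=kT$. In the notation of [1], $T=nh$. For a fixed positive definite weight $W$, let $Y_k\in SO(3)$ minimize Wahba's cost $\frac12\langle E-YU_k^m,(E-YU_k^m)W\rangle$. We assume that $Y_k$ is unique and that
$$d(Y_k,R(t_k))\le\epsilon. \tag{2}$$
Throughout, we write $a=\delta T$ and assume $0<\epsilon\le1/2$ and $0<a\le1/2$.

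A *scenario* is a motion together with measurements satisfying (1) and (2). It is *quiet* if $\Omega^m\equiv0$ and $U_k^m=Y_k^TE$. Our lower bounds use only quiet scenarios. In these, every measured direction is within $\epsilon$ of the true one. The lower bounds therefore also hold when $\epsilon$ bounds the error of each direction, however many directions are measured.

An *estimator* is an initial value $\hat R(0)$ and a deterministic rule producing a locally integrable $\hat\Omega$, with
$$\dot{\hat R}=\hat R\hat\Omega^\times. \tag{3}$$
The value $\hat\Omega(t)$ may depend on the whole gyro signal and on the $U_k^m$ with $t_k\le t$. Thus $\hat R(t_{k+1})$ does not depend on $U^m_{k+1}$. Memory and computation are unrestricted. The scheme of [1] has this form, with $\hat\Omega=(\hat\Omega_i+\hat\Omega_{i+1})/2$ on $[ih,(i+1)h)$.

An estimator *attains* $(A,B)$ on a class of scenarios if, for every $\eta>0$, there is a time after which
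$$d(\hat R(t),R(t))\le A+\eta,\qquad |\hat\Omega(t)-\Omega(t)|\le B+\eta \tag{4}$$
in every scenario of the class. A pair is *attainable* if some estimator attains it on all scenarios.

Without (3) there is no conflict between the two errors. Resetting the attitude to $Y_k$ and reporting the raw gyro gives $(\epsilon+a,\delta)$.

### B. Reduction to a pursuit problem

On the unit quaternions $S^3\subset\mathbb R^4$ we use the metric
$$\rho(x,y)=2\arccos\langle x,y\rangle\in[0,2\pi].$$
The corresponding rotations are at distance $\min(\rho,2\pi-\rho)$.

Let $q$ and $\hat q$ be continuous lifts of $R$ and $\hat R$. As in the gyro propagation of [1], [5], solve $\dot g=\frac12g\Omega^m$ with $g(0)=1$, and put
$$x=qg^{-1},\qquad p=\hat qg^{-1}. \tag{5}$$
Then $\rho(p,x)=\rho(\hat q,q)$ and $\dot x=\frac12q(\Omega-\Omega^m)g^{-1}$. Hence $x$ has $\rho$-speed $|\Omega-\Omega^m|\le\delta$. Likewise, $p$ has speed $|\hat\Omega-\Omega^m|$. We write $x_k=x(t_k)$ and $p_k=p(t_k)$.

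### C. Properties of a spherical right triangle

In a right triangle with one leg $\epsilon$, the other leg $w$ and the hypotenuse $r$ satisfy
$$\cos\frac r2=\cos\frac\epsilon2\cos\frac w2. \tag{6}$$
This defines increasing inverse functions $w=\psi(r)$ on $[\epsilon,2\pi-\epsilon]$ and $r=H(w)$ on $[0,2\pi]$. Set $\psi(r)=0$ for $r<\epsilon$ and $H(w)=\epsilon$ for $w<0$. For small angles, $\psi(r)\approx\sqrt{r^2-\epsilon^2}$.

**Lemma 1.** Let $b=2\tan(\epsilon/2)$.

(i) On $(\epsilon,2\pi-\epsilon)$, $\psi'$ exceeds one and increases strictly with $|r-\pi|$. In particular, $\psi$ is concave on $[\epsilon,\pi]$, where $r-\psi(r)$ decreases to zero, and $H$ is convex on $(-\infty,\pi]$.

(ii) For $0\le w\le\pi$, we have $H(w)\le\epsilon+\sqrt{w^2+b^2}-b\le\sqrt{w^2+\epsilon^2}$.

(iii) For $0\le w\le\pi/8$, we have $H(w)^2-w^2\ge0.97\epsilon^2$.

*Proof.* Differentiating (6) gives
$$\psi'(r)=\Big(1-\frac{\sin^2(\epsilon/2)}{\sin^2(r/2)}\Big)^{-1/2},\qquad H'(w)=\Big(1+\frac{\tan^2(\epsilon/2)}{\sin^2(w/2)}\Big)^{-1/2}. \tag{7}$$
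Together with $\psi(\pi)=\pi$, this proves (i). For (ii), integrate $H'(w)\le w/\sqrt{w^2+b^2}$ and use $b\ge\epsilon$. For (iii),
$$H(w)^2-w^2\ge8\Big(\cos\frac w2-\cos\frac{H(w)}2\Big)=8\cos\frac w2\Big(1-\cos\frac\epsilon2\Big).$$
The last expression is at least $\cos(\pi/16)(1-\epsilon^2/48)\epsilon^2\ge0.97\epsilon^2$. ∎

## III. Accuracy limits in the presence of multi-rate measurements

### A. A pursuit estimator

The estimator has one parameter, a speed $\nu>0$. Let $y_k$ be a quaternion of $Y_k$, and put $z_k=\pm y_kg(t_k)^{-1}$. Following the path-lifting idea of [13], choose the signs so that $\langle z_0,p_0\rangle\ge0$ and $\langle z_k,z_{k-1}\rangle\ge0$.

During $[t_k,t_{k+1})$, move $p$ toward $z_k$ along a shortest arc at speed $\nu$, and stop on arrival. The outputs are
$$\hat q=pg,\qquad \hat\Omega=\Omega^m+2g^{-1}p^{-1}\dot p\,g.$$
They are causal and satisfy (3).

**Theorem 1.** Let $\epsilon+a\le A<\pi-\epsilon$, and suppose that
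$$\nu T\ge\psi(A)-\psi(A-a). \tag{8}$$
Then the pursuit estimator attains $(A,\delta+\nu)$ on all scenarios, from every initial estimate.

*Proof.* The angular velocity bound follows from $|\hat\Omega-\Omega^m|\le\nu$.

Choose the lift $q$ so that $\rho(x_0,z_0)\le\epsilon$. If $\rho(x_{k-1},z_{k-1})\le\epsilon$, then the lift of the next measurement that is within $\epsilon$ of $x_k$ is within $2\epsilon+a<\pi$ of $z_{k-1}$. It therefore equals $z_k$. Thus $\rho(x_k,z_k)\le\epsilon$ for all $k$. Put $F_k=\rho(p_k,x_k)$, so that $F_0\le\pi+\epsilon$.

Fix $k$ with $F_k\le\pi+\epsilon$, and let $f(\tau)=\rho(p(t_k+\tau),x_k)$. While $\epsilon<f<2\pi-\epsilon$, we have $p\ne\pm z_k$. Write $z_k=p\cos\theta+u\sin\theta$, where $0<\theta<\pi$ and $u$ is a unit vector orthogonal to $p$. Then $\dot p=\nu u/2$, and
$$\cos\frac\epsilon2\le\langle z_k,x_k\rangle=\cos\theta\cos\frac f2+\sin\theta\,\langle u,x_k\rangle.$$
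Since $|\cos(f/2)|<\cos(\epsilon/2)$, the number $\langle u,x_k\rangle$ is positive. By the Cauchy–Schwarz inequality, its square is at least $\cos^2(\epsilon/2)-\cos^2(f/2)$. Hence
$$\dot f=-\frac{\nu\langle u,x_k\rangle}{\sin(f/2)}\le-\frac{\nu}{\psi'(f)}.$$
So $\psi(f)$ decreases at rate at least $\nu$ whenever it is positive. Let $s_0$ be the right side of (8). Allowing for the motion of $x$, we obtain
$$\rho(p,x)\big|_{t_k+\tau}\le H\big(\psi(F_k)-s_0\tau/T\big)+\delta\tau,\qquad 0\le\tau\le T. \tag{9}$$

Thus $F_{k+1}\le\Lambda(F_k)$, where $\Lambda(F)=H(\psi(F)-s_0)+a$. This map is continuous and nondecreasing, and $\Lambda(A)=A$.

For $A<F\le\pi+\epsilon$, the midpoint of $[F-a,F]$ is closer to $\pi$ than the midpoint of $[A-a,A]$. Lemma 1(i) gives $\psi(F)-\psi(F-a)<s_0$, and so $\Lambda(F)<F$. The iterates $\bar F_k=\Lambda^k(\pi+\epsilon)$ therefore decrease to $A$, and $F_k\le\bar F_k$ by induction.

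Once $\bar F_k\le\pi$, the right side of (9), with $\bar F_k$ in place of $F_k$, is convex in $\tau$. It is at most $\max(\bar F_k,\bar F_{k+1})=\bar F_k$. This gives the attitude bound between samples. ∎

### B. Lower bounds for all estimators

**Theorem 2.** Suppose that an estimator attains $(A,B)$ on the quiet scenarios, with $A<\pi$. Put $G=A-a$ and $s=(B-\delta)T$. Then $G\ge\epsilon$, and for integers $j\ge1$,
$$js\ge\psi(\epsilon+ja)-\psi(G)\qquad\text{if }\epsilon+ja\le\pi, \tag{10}$$
$$js\ge\psi(ja)+G-\psi(G)\qquad\text{if }\epsilon\le ja\le\pi. \tag{11}$$
Moreover,
$$s\ge\frac a\kappa,\qquad\text{where }\ \kappa=\sqrt{\cos^2\frac\epsilon2+\frac{\epsilon^4}{16}}<1. \tag{12}$$

*Proof.* The conclusions are closed conditions on $(A,B)$. We may therefore assume that (4) holds with $\eta=0$ for $t\ge t_{k_0}$. Scenarios described below on a finite interval are completed by stopping the body and measuring it exactly.

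*Step 1: two constraints on the estimator.* Take a quiet scenario and a time $t\ge t_{k_0}$. From time $t$ on, replace $\Omega$ by a vector of length $\delta$ opposite to $\hat\Omega(t)$, in any direction if $\hat\Omega(t)=0$. Make all later measurements exact. This does not change $\hat\Omega(t)$, so $|\hat\Omega(t)|\le B-\delta$.

For the rest of the proof, consider only quiet scenarios with $R=I$ on $[0,t_{k_0}]$ and $Y_k=I$ for $k\le k_0$. Fix the lifts by $x_{k_0}=1$ and $\rho(p_{k_0},1)\le A$. Then $p_{k+1}$ is determined by the record $Y_0,\dots,Y_k$. The continuous function $\rho(p,x)$ cannot equal $\pi$ after $t_{k_0}$, so it stays at most $A$.

After $t_k$, the body may stay at rest, or move a distance $a$ directly away from $p_{k+1}$. Neither choice changes $p_{k+1}$. Thus, for $k\ge k_0$,
$$\rho(p_{k+1},p_k)\le s,\qquad \rho(p_{k+1},x_k)\le G. \tag{13}$$
Let $G_*\le G$ be the supremum of $\rho(p_{k+1},x_k)$ over these scenarios and over $k\ge k_0$.

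Call two scenarios *twins at step $k$* if they share the record $Y_0,\dots,Y_k$ and their positions at $t_k$ are
$$x^\pm=m\cos\frac\epsilon2\pm v\sin\frac\epsilon2 \tag{14}$$
for orthonormal $m,v$. Their *lead* is $D=\rho(p_{k+1},m)$. The average of $\langle p_{k+1},x^\pm\rangle$ is $\cos(H(D)/2)$, so $H(D)\le G_*$. The existence of twins therefore implies
$$G_*\ge\epsilon,\qquad D\le\psi(G_*)<\pi. \tag{15}$$

*Step 2: creating twins.* Let $r_0\in\{0,\epsilon\}$. Suppose that, for some record $Y_0,\dots,Y_k$, every point within $r_0$ of a point $c$ is a possible value of $x_k$. Let $r=r_0+ja\in[\epsilon,\pi]$. We construct twins at step $k+j$ with lead
$$D\ge\rho(p_{k+1},c)+\psi(r)-js. \tag{16}$$

Put $D_0=\rho(p_{k+1},c)<\pi$. Choose $u,v$ so that $c,u,v$ are orthonormal and $p_{k+1}=c\cos(D_0/2)-u\sin(D_0/2)$. Define $\beta\in(0,\pi/2]$ by $\sin\beta=\sin(\epsilon/2)/\sin(r/2)$. At time $t_k+\tau$, for $0\le\tau\le jT$, place the two bodies at
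$$c\cos\frac\xi2+(u\cos\beta\pm v\sin\beta)\sin\frac\xi2,\qquad \xi=r_0+\delta\tau.$$
Both start at possible values of $x_k$ and move at speed $\delta$.

Their $v$-components have magnitude at most $\sin(\epsilon/2)$. Both are therefore within $\epsilon$ of their common normalized projection onto $\operatorname{span}(c,u)$. Report this projection at each sampling time.

At $\xi=r$ the positions have the form (14), with $m=c\cos(\psi(r)/2)+u\sin(\psi(r)/2)$. Hence $\rho(p_{k+1},m)=D_0+\psi(r)$. Since $\rho(p_{k+j+1},p_{k+1})\le js$, inequality (16) follows.

*Step 3: proof of (10) and (11).* Report $Y_i=I$ until a step $k$ with $(k-k_0)a\ge\epsilon$. Every point within $\epsilon$ of $1$ is then a possible $x_k$. Step 2 with $r_0=\epsilon$, together with (15), gives (10). Since $j=1$ is allowed, it also gives $G\ge G_*\ge\epsilon$.

Next take $r_0=0$ and $c=x_k$, in a scenario with $\rho(p_{k+1},x_k)$ arbitrarily close to $G_*$. Then (15) and (16) give
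$$js\ge\psi(ja)+G_*-\psi(G_*).$$
Since $r-\psi(r)$ is decreasing, (11) follows.

*Step 4: proof of (12).* On a sphere, the midpoint of two bodies moving side by side travels faster than either body. We use this to increase the lead indefinitely.

Suppose that $s<a/\kappa$, so that $s<a\sec(\epsilon/2)$. Take $j=\lfloor\pi/a\rfloor$. By (7) and $\epsilon,a\le1/2$,
$$j(s-a)\le\pi\big(\sec\tfrac\epsilon2-1\big)\le0.41\epsilon^2,\qquad ja-\psi(ja)\le\tfrac12\big(\psi'(\pi-\tfrac12)-1\big)\le0.08\epsilon^2.$$
Step 2 with $r_0=0$ therefore produces twins with lead $D\ge G_*-\epsilon^2/2$.

Consider any twins, at a step $k$, with such a lead. Write $p_{k+1}=m\cos(D/2)-u\sin(D/2)$ with a unit vector $u\perp m$. Define $\ell\in[0,\epsilon]$ by $\sin(\ell/2)=|\langle u,v\rangle|\sin(\epsilon/2)$. For one of the twins,
$$\langle p_{k+1},x^\pm\rangle=\cos\frac D2\cos\frac\epsilon2-\sin\frac D2\sin\frac\ell2\le\cos\frac{D+\ell}2.$$
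Thus $D+\ell\le G_*$, and $\ell\le\epsilon^2/2$. The projections of both twins onto $\operatorname{span}(m,u)$ consequently have length
$$\sqrt{\cos^2(\epsilon/2)+\sin^2(\ell/2)}\le\kappa.$$

During $[t_k,t_{k+1}]$, rotate this plane uniformly through the angle $a/(2\kappa)$, from $m$ toward $u$, and keep its orthogonal complement fixed. Both bodies move with $\rho$-speed at most $\delta$. Report the image $m'$ of $m$ at $t_{k+1}$.

The two scenarios are now twins at step $k+1$, and $\rho(p_{k+1},m')=D+a/\kappa$. By (13), their new lead is at least $D+a/\kappa-s$. The construction can be repeated, and each repetition adds at least the same positive amount. This contradicts (15). ∎

The proof uses $B$ only through $|\hat\Omega-\Omega^m|\le B-\delta$. Theorem 2 therefore also limits the correction speed of an attitude estimate satisfying (3), even if $\hat\Omega$ is never used as an output.

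### C. Optimality of the pursuit estimator

**Theorem 3.** The following hold for the model of Section II-A.

(i) Every attainable pair has $A\ge\epsilon+a$. The pair $(\epsilon+a,B)$ is attainable if and only if
$$B\ge\delta+\psi(\epsilon+a)/T. \tag{17}$$

(ii) Let $B_c$ be the infimum of $B$ over attainable pairs with $A<\pi$. Then
$$1+\frac1\kappa\le\frac{B_c}\delta\le1+\Big(1-\frac{\sin^2(\epsilon/2)}{\cos^2((\epsilon+a)/2)}\Big)^{-1/2}. \tag{18}$$
In particular, $B_c>2\delta$ and $B_c=\delta[2+\epsilon^2/8+O(\epsilon^2(\epsilon+a)^2)]$.

(iii) Suppose that $(A,B)$ is attainable, with $A<\pi$ and $w=\psi(A-a)\le\pi/8$, so that $A=a+H(w)$. Then the pursuit estimator with $\nu=B-\delta$ attains $(a+H(4w),B)$.

*Proof.* Part (i) follows from Theorem 1 and from Theorem 2 with $j=1$ in (10).

The lower bound in (ii) is (12). For the upper bound, the right side of (8) is at most $a\psi'(A-a)$. Let $A\uparrow\pi-\epsilon$ and use (7). Expanding both sides of (18) gives the asymptotic formula.

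For (iii), the case $w=0$ is (i). Otherwise put
$$\bar w=4w,\qquad \bar G=H(\bar w),\qquad \sigma=\psi'(\bar G),\qquad \sigma_0=\frac{\psi(\bar G+a)-\bar w}{a}.$$
Lemma 1(ii) gives $\bar G+a<\pi-\epsilon$. By Theorem 1, it suffices to show that $s\ge a\sigma_0$. Suppose instead that $s<a\sigma_0$.

By concavity, $\sigma_0\le\sigma$, and $\psi(r)\ge\bar w+(r-\bar G)\sigma_0$ on $[\bar G,\bar G+a]$. This interval contains a number $\epsilon+ja$ with $j\ge1$, and also a positive multiple of $a$. Using the first in (10) and the second in (11) gives
$$w>\bar w-(\bar G-\epsilon)\sigma, \tag{19}$$
$$H(w)-w<\bar G\sigma-\bar w. \tag{20}$$
Since $\bar w\le\pi/2$ and $\pi^2/8<5/4$, equation (7) gives $\sigma^2\le1+5b^2/(4\bar w^2)$.

If $\bar w\le9\epsilon/4$, put $y=\sqrt{1+\bar w^2/b^2}\in[1,5/2]$. By Lemma 1(ii),
$$(\bar G-\epsilon)\sigma\le\bar w\,\frac{\sqrt{y^2+1/4}}{y+1}\le\bar w\,\frac{y+1/8}{y+1}\le\frac34\bar w.$$
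This contradicts (19).

If $\bar w>9\epsilon/4$, then $5b^2/4\le1.31\epsilon^2$ gives
$$\bar G\sigma-\bar w\le\bar w\sqrt{\Big(1+\frac{\epsilon^2}{\bar w^2}\Big)\Big(1+\frac{1.31\epsilon^2}{\bar w^2}\Big)}-\bar w\le\frac{1.16\epsilon^2}{\bar w}.$$
Lemma 1(ii) also gives $H(w)+w\le\frac14(1+\sqrt{337}/9)\bar w\le0.76\bar w$. By Lemma 1(iii), $H(w)-w\ge1.27\epsilon^2/\bar w$. This contradicts (20). ∎

**Corollary 1.** Fix $T,\epsilon,\delta$ and $B>2\delta$. Let $A_\lambda$ be the infimum of the attitude bounds attainable with noise levels $(\lambda\epsilon,\lambda\delta)$ and angular velocity bound $\lambda B$. Put
$$w_0=\max\Big\{0,\ \delta\sqrt{\frac{\epsilon^2}{B(B-2\delta)}+\frac{T^2}4}-\frac{(B-\delta)T}2\Big\}. \tag{21}$$
Every limit point $A_0$ of $A_\lambda/\lambda$ as $\lambda\downarrow0$ satisfies
$$\frac{w_0}3\le\sqrt{(A_0-a)^2-\epsilon^2}\le w_0. \tag{22}$$
The pursuit estimator provides the upper bound.

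*Proof.* After rescaling, $\psi$ converges locally uniformly to $\psi_0(r)=\sqrt{r^2-\epsilon^2}$. The function
$$w\mapsto\psi_0\big(\sqrt{w^2+\epsilon^2}+a\big)-w$$
decreases strictly to $a$ on $[0,\infty)$. Solving a quadratic equation shows that it is at most $s=(B-\delta)T$ exactly when $w\ge w_0$. Theorem 1 now gives the upper bound.

For the lower bound, assume $w_0>0$. Put $w=\psi_0(A_0-a)$ and $\bar G=\sqrt{w_0^2+\epsilon^2}$. Inequalities (10) and (11) pass to the limit. Repeating the derivation of (19) and (20), with $\bar w=w_0$, $s=a\sigma_0$ and $\sigma=\bar G/w_0$, gives
$$w\ge\frac{\epsilon w_0}{\bar G+\epsilon},\qquad \sqrt{w^2+\epsilon^2}-w\le\frac{\epsilon^2}{w_0}.$$
If $w_0\le\sqrt3\epsilon$, the first inequality yields $w\ge w_0/3$. Otherwise the second yields $w\ge(w_0^2-\epsilon^2)/(2w_0)\ge w_0/3$. ∎

### D. The limit for linearizable estimators

Call an estimator *linearizable* if it has the following properties when $\Omega^m\equiv0$ and $U_k^m=Y_k^TE$.

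- The record $I,I,\dots$ produces $\hat R\equiv I$, and inserting $I$ at the start of any record delays the response by $T$.
- Each $\hat R(t_k)$ is differentiable in $(Y_0,\dots,Y_{k-1})$ at $(I,\dots,I)$.

The estimator of [1], started at zero error, is linearizable for all fixed gains and weights. Indeed, its updates are smooth and $T$-periodic, and zero error is an equilibrium.

**Theorem 4.** Let a fixed linearizable estimator attain $(A_\lambda,B_\lambda)$ on the quiet scenarios with noise levels $(\lambda\epsilon,\lambda\delta)$. Suppose that $(A_\lambda,B_\lambda)/\lambda$ tends to a finite limit $(A_0,B_0)$ along a sequence $\lambda\downarrow0$. Then both factors below are positive, and
$$\Big(A_0-\epsilon-\frac{\delta T}2\Big)(B_0-2\delta)\ge\epsilon\delta. \tag{23}$$
For every integer $N\ge1$, some linearizable estimator achieves equality on all scenarios, with $B_0=2\delta+2\epsilon/(NT)$.

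*Proof.* A quiet scenario with $R(0)=I$ can be delayed by any number of periods. The ultimate bounds therefore hold in it at all times. So does the speed bound from Step 1 of Theorem 2.

Let the true and measured attitudes at $t_k$ be rotations about one fixed axis, through $\lambda\theta_k$ and $\lambda(\theta_k+\gamma_k)$ respectively, with $\theta_0=0$. Any errors $|\gamma_k|\le\epsilon$ and any increments $\zeta_k=\theta_k-\theta_{k-1}\in[-a,a]$ are admissible.

The component of $\log\hat R(t_k)$ along this axis is $\lambda\hat\theta_k+o(\lambda)$, where
$$\hat\theta_k=\sum_{j=1}^kc_j(\theta_{k-j}+\gamma_{k-j}).$$
By the delay property, the $c_j$ do not depend on $k$. Put $c_0=0$ and $C_i=c_0+\dots+c_i$. Then
$$\hat\theta_k-\theta_k=\sum_{j=1}^kc_j\gamma_{k-j}-\sum_{i=0}^{k-1}(1-C_i)\zeta_{k-i},$$
$$\hat\theta_k-\hat\theta_{k-1}=\sum_{j=1}^k(c_j-c_{j-1})\gamma_{k-j}+\sum_{i=1}^{k-1}c_i\zeta_{k-i}.$$
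Choose the worst signs in each identity separately. Let $\lambda\downarrow0$, and then $k\to\infty$. This gives
$$A_0\ge\epsilon\sum_{j\ge1}|c_j|+a\sum_{i\ge0}|1-C_i|,\qquad (B_0-\delta)T\ge\epsilon\sum_{j\ge1}|c_j-c_{j-1}|+a\sum_{j\ge1}|c_j|.$$

Finiteness forces $C_i\to1$ and $c_j\to0$. Hence $\sum|c_j|\ge1$. With $\mu=\max|c_j|>0$, we also have $\sum|c_j-c_{j-1}|\ge2\mu$. Finally,
$$\sum_{i\ge0}|1-C_i|\ge\sum_{i\ge0}\max(0,1-i\mu)\ge\frac12+\frac1{2\mu},$$
because the trapezoidal rule overestimates the integral of a convex function. Thus
$$A_0-\epsilon-\frac a2\ge\frac a{2\mu},\qquad B_0-2\delta\ge\frac{2\epsilon\mu}T.$$
Multiplying gives (23).

For equality, use a moving average. Let $\bar R$ be the rotation represented by $g$, and put $Z_i=Y_i\bar R(t_i)^T$, with $Z_i=I$ for $i<0$. Start from $\hat R(0)=I$. During $[t_k,t_{k+1}]$, move $\hat R\bar R^T$ uniformly along a shortest arc to a rotation nearest to $(Z_k+\dots+Z_{k-N+1})/N$.

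For $k\ge N$, all the rotations involved are within $O(\lambda)$ of each other. In normal coordinates, averages and distances are therefore Euclidean up to $O(\lambda^2)$, uniformly over scenarios. To first order, the estimate at any time is a convex combination of measurements whose mean age is $(N+1)T/2$. Its displacement over one period is $(Z_k-Z_{k-N})/N$. Hence
$$A_0=\epsilon+\frac{(N+1)a}2,\qquad B_0=2\delta+\frac{2\epsilon}{NT},$$
which gives equality in (23). ∎

Theorem 4 and Corollary 1 give two separations in the small-noise limit.

- As $B\downarrow2\delta$, the attitude bound of a linearizable estimator grows at least like $(B-2\delta)^{-1}$. The optimal bound grows like $(B-2\delta)^{-1/2}$.
- At the least attitude error, a linearizable estimator needs $B\ge2\delta+2\epsilon/T$. The optimum is $B=\delta+\sqrt{\delta^2+2\epsilon\delta/T}$. Their ratio is unbounded as $T\downarrow0$.

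The pursuit estimator avoids (23) because its speed limit is scaled with the noise, so its saturation remains active at small errors.

## IV. Numerical comparison

We use the sensor values from [1], namely $T=0.1$ s and $\delta=0.97^\circ/\mathrm s$, and take their direction noise of $2.4^\circ$ as $\epsilon$. The table evaluates the small-noise formulas for the attitude bound. Its entries are first-order values, not simulation results.

| $B/\delta$ | Lower bound for all estimators, (10) and (11) | Upper bound for the pursuit estimator, (22) | Lower bound for linearizable estimators, (23) |
|---|---|---|---|
| 2.1 | $3.27^\circ$ | $5.81^\circ$ | $26.45^\circ$ |
| 2.5 | $2.67^\circ$ | $3.27^\circ$ | $7.25^\circ$ |
| 3 | $2.58^\circ$ | $2.82^\circ$ | $4.85^\circ$ |
| 8.11 | $2.50^\circ$ | $2.50^\circ$ | $2.84^\circ$ |

The least attitude error is $2.497^\circ$. The pursuit estimator reaches it with an angular velocity error of $7.86^\circ/\mathrm s$, and no consistent estimator does so with less. To first order, any fixed tuning of the estimator of [1] would need at least $49.9^\circ/\mathrm s$.

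## V. Conclusion

Under bounded noise and unrestricted angular acceleration, kinematic consistency forces a trade-off between attitude and angular velocity accuracy. We determined one end of this trade-off exactly, and the other up to higher-order terms. For moderate errors, a one-parameter pursuit estimator is within a constant factor of optimal between the ends. Linearizable estimators, including that of [1], are confined to the strictly worse small-noise trade-off (23). The exact curve between the two ends remains open, as does the effect of a known bound on angular acceleration.

## References

[1] M. Bhatt, S. Sukumar, and A. K. Sanyal, "Rigid body geometric attitude estimator using multi-rate sensors," *Proc. IEEE Conf. Decision and Control*, 2020. arXiv:2007.08185.

[2] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review*, vol. 7, p. 409, 1965.

[3] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, 2008.

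[4] M. Izadi and A. K. Sanyal, "Rigid body attitude estimation based on the Lagrange–d'Alembert principle," *Automatica*, vol. 50, 2014.

[5] A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, "Recursive attitude estimation in the presence of multi-rate and multi-delay vector measurements," *Proc. American Control Conf.*, 2015.

[6] M. Bhatt, A. K. Sanyal, and S. Sukumar, "Asymptotically stable optimal multi-rate rigid body attitude estimation based on Lagrange-d'Alembert principle," arXiv:2008.04104.

[7] S. Berkane and A. Tayebi, "Attitude estimation with intermittent measurements," *Automatica*, vol. 105, 2019.

[8] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent and multi-rate vector measurements," arXiv:2210.11510.

[9] T. Lee, A. K. Sanyal, M. Leok, and N. H. McClamroch, "Deterministic global attitude estimation," arXiv:math/0602589.

[10] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "Optimal robust exact first-order differentiators with Lipschitz-continuous output," *IEEE Trans. Automatic Control*, 2025. arXiv:2404.05863.

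[11] G. Rote, "Pursuit-evasion with imprecise target location," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2003.

[12] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573.

[13] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "On path-lifting mechanisms and unwinding in quaternion-based attitude control," *IEEE Trans. Automatic Control*, vol. 58, 2013.
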